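\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Rp}{\mathbb{R}_+}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\II}{\mathcal{I}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\ve}{\boldsymbol{e}}

\begin{document}

\begin{center}
  \Large\bfseries A short proof of insensitivity in stochastic networks
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
  We give a short proof of Zachary's theorem that a processor-sharing
  network in partial balance, with finite mean arrival rate, is
  insensitive to its workload distributions.  It rests on an exact
  calculation over a single interval between events.  We also prove
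  the converse, provided either that the mean arrival rate is finite
  or that no individual, on completing its workload, is ever certain
  to rejoin the same class immediately.
\end{quotation}

\section{Introduction}

A stochastic network is \emph{insensitive} if the stationary
distribution of its occupancy is unchanged when the distributions of
the workloads brought by individuals are replaced by others with the
same means.  The classical instance is the Erlang loss system
(Sevastyanov, 1957).  In general the property is tied to \emph{partial
balance}.  The stationary distribution, residual workloads included,
is then easy to guess, and the difficulty is to verify the guess when
the workload distributions have no regularity.

One way to do so is to treat phase-type distributions and pass to a
limit (Schassberger, 1978, Whitt, 1980).  Others use generators
(Burman, 1981), stationary point processes (Franken \textit{et al},
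1982, Miyazawa, 1993), or quasi-reversibility (Konstantopoulos and
Walrand, 1989).  We consider the processor-sharing networks of Bonald
and Prouti\`ere (2002), in which arrival rates, service rates and
routing may all depend on the occupancy.  Zachary (2007), developing
an idea of Pechinkin (1987), proved their insensitivity, under partial
balance and a finite mean arrival rate, for all workload distributions
with finite means.  He couples the network to a system of independent
renewal processes, and shows that over a time~$h$ the two differ by
$o(h)$, uniformly on a suitable class of test functions.  He then
passes from short times to all times, and from test functions to
indicators.  Atoms at zero are removed beforehand by a
reparametrisation.

The present proof needs none of these steps.  We start the network
just after an event and follow it until the next.  The product rule
for derivatives gives both its occupation measure over this interval
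and its state at the end.  Splitting a time integral in two ways then
gives an exact identity, valid for all times and all bounded
measurable functions.  When these identities are summed over
occupancies, partial balance makes them cancel.  Atoms need no
separate treatment, and non-explosion is part of the conclusion.

Several ingredients are borrowed.  The distributions with one fresh
workload, and their cancellation under partial balance, are those of
Zachary, whose expansion is a first-order form of our
identity~\eqref{eq:key}.  Loss systems were studied at their event
times by Tak\'acs (1969) and Oakes (1976), and the same viewpoint
underlies the point process approach.  The splitting of the integral
is the usual cycle argument for regenerative processes (Asmussen,
2003).  For the corresponding relation between a
piecewise-deterministic process and its jump chain, see Costa (1990),
Davis (1993), and Gwi\.zd\.z and Tyran-Kami\'nska (2019).  Our
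contribution is to apply the cycle argument to one occupancy at a
time, where everything is finite and explicit, so that none of this
theory is required.

Zachary also states the converse, that insensitivity implies partial
balance.  He outlines an argument and refers to Bonald and Prouti\`ere
for the proof.  We give a full proof using their test distributions,
with one exception which his statement does not make: we do not cover
networks which have \emph{both} an infinite mean arrival rate
\emph{and} a state in which some class feeds back to itself with
probability one.  Example~\ref{ex:ladder} shows that the outlined
argument cannot cover these either.

Section~\ref{sec:single} gives the calculation in the setting of a
single class.  Section~\ref{sec:multi} applies it to multi-class
networks and proves the converse.

\section{Single-class networks}
\label{sec:single}

Suppose that, while $n$ individuals are present, new ones arrive at
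rate $\alpha(n)$ and work is done at total rate $\beta(n)$, shared
equally.  Here $\beta(0)=0$ and $\beta(n)>0$ for $n\ge1$.  Each
individual brings an independent workload with distribution~$\mu$ on
$\Rp=[0,\infty)$, and leaves when this is completed.  We choose the
unit of work so that $\mu$ has mean~$1$.

The state $X(t)$ consists of the occupancy~$n$ and the unordered
collection of residual workloads.  We write $S$ for the state space.
An \emph{event} is an arrival or a workload completion.  A zero
workload is completed at once, as a separate event.  Simultaneous
events are taken one at a time by any fixed rule, and $X(t)$ is the
state after all events in $[0,t]$.  If there are infinitely many of
these, the process is killed, and $f(X(t))$ is read as $0$ for every
function~$f$.  Put $P_tf(x)=\E_xf(X(t))$ and $\nu f=\int f\,d\nu$.  A
distribution $\nu$ on $S$ is \emph{stationary} if $\nu P_t=\nu$ for
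all $t>0$.  In particular the process started from such a $\nu$ does
not explode.

For any distribution $\mu$ of mean~$1$, let $\bar\mu$ be the
distribution with density $\mu(y,\infty)$, $y>0$.  Let $\bar\mu_n$ be
the distribution on $S$ of $n$ individuals with independent residual
workloads, each distributed as $\bar\mu$.  For $n\ge1$ define
$\hat\mu_n$ in the same way, except that one of the $n$ workloads is
\emph{fresh}, that is, has distribution~$\mu$.  For a distribution
$\pi$ on $\Zp$, put $\bar\mu_\pi=\sum_n\pi(n)\bar\mu_n$.

\begin{theorem}[Zachary, 2007]\label{thm:single}
  If the distribution $\pi$ satisfies
  \begin{equation}\label{eq:db}
    \pi(n)\alpha(n)=\pi(n+1)\beta(n+1),\qquad n\ge0,
  \end{equation}
  and $\sum_n\pi(n)\alpha(n)<\infty$, then $\bar\mu_\pi$ is stationary.
\end{theorem}

The interval between two events is a race among finitely many clocks,
which we describe first.  Clock~$a$ has a speed $r_a>0$ and a
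distribution $\mu^a$ of mean~$1$.  Its reading at time~$s$ is
$W_a(s)=W_a-r_as$, so that the first clock expires at time
$\tau=\min_aW_a/r_a$.  We give the initial readings $W=(W_a)$ the
finite measure
\[
  Q=\sum_a r_a\,\Bigl(\mu^a\times\prod_{b\ne a}\bar\mu^b\Bigr).
\]
We do not normalise $Q$, but use the word ``law'' and the symbol $\E$
for images of it and integrals against it.

\begin{lemma}\label{lem:race}
  \textup{(i)} For bounded measurable $g$,
  $\E\int_0^\tau g(W(s))\,ds=\bigl(\prod_a\bar\mu^a\bigr)g$.

  \textup{(ii)} On the set where clock $a$ alone expires at time
  $\tau$, the other readings at that time have law
  $r_a\prod_{b\ne a}\bar\mu^b$.  Ties have measure zero.
\end{lemma}

\begin{proof}
  Fix numbers $x_a\ge0$ and put
  $H(s)=\prod_a\bar\mu^a(x_a+r_as,\infty)$.  This function is
  Lipschitz and decreases to $0$.  By the product rule, for almost
  every $s\ge0$,
  \begin{equation}\label{eq:product}
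    -H'(s)=Q\bigl(W_a(s)>x_a\text{ for all }a\bigr).
  \end{equation}
  The set on the right is contained in $\{\tau>s\}$.  Integration over
  $s$ therefore gives (i) for the indicator of $\prod_a(x_a,\infty)$.
  This suffices, since such orthants determine a finite measure on
  vectors with positive coordinates.

  For (ii), let $H_a$ be $H$ with its $a$th factor omitted.  We need
  the measure of the set where $W_b(W_a/r_a)>x_b$ for all $b\ne a$.
  Integrate over the value $y$ of $W_a$, taking first the $a$th term
  of $Q$, and then the remaining terms together, for which we use
  \eqref{eq:product} without clock~$a$.  The result is
  \[
    r_a\int_{\Rp}H_a(y/r_a)\,\mu^a(dy)
    -\int_0^\infty H_a'(y/r_a)\,\mu^a(y,\infty)\,dy .
  \]
  By Fubini's theorem the second integral is
  $r_a\int_{\Rp}(H_a(y/r_a)-H_a(0))\,\mu^a(dy)$, so the whole
  expression is $r_aH_a(0)$, as required.  Finally, the masses $r_a$
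  add up to the total mass of $Q$, leaving none for ties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
  Fix $t>0$ and a measurable $f\colon S\to[0,1]$.  Omitting terms with
  zero coefficient, define
  \[
    \eta_n=\alpha(n)\bar\mu_n+\beta(n)\hat\mu_n,\qquad
    \zeta_n=\alpha(n)\hat\mu_{n+1}+\beta(n)\bar\mu_{n-1}.
  \]
  We claim that
  \begin{equation}\label{eq:key}
    \bar\mu_nP_tf-\bar\mu_nf=\int_0^t(\zeta_n-\eta_n)P_sf\,ds .
  \end{equation}

  Give each of $n$ individuals a clock with distribution $\mu$ and
  speed $\beta(n)/n$.  If $\alpha(n)>0$, time the next arrival by a
  further clock, with speed $\alpha(n)$ and the exponential
  distribution of mean~$1$, for which $\bar\mu^a=\mu^a$.  (If there
  are no clocks, nothing ever happens and \eqref{eq:key} is trivial.)
  Starting the clocks from $Q$ is the same as starting the process
  from $\eta_n$, and $\tau$ is the time of the first event.  By
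  Lemma~\ref{lem:race}, the occupation measure of the process before
  this event is $\bar\mu_n$, and the state which the event produces
  has law $\zeta_n$.

  Now split the interval $[0,\tau+t]$ first at $t$ and then at $\tau$:
  \[
    \int_0^tf(X(s))\,ds+\int_0^\tau f(X(s+t))\,ds
    =\int_0^\tau f(X(s))\,ds+\int_0^tf(X(\tau+s))\,ds .
  \]
  Take expectations.  Use the Markov property in the second term at
  time~$s$, on $\{\tau>s\}$, and in the fourth term at the first
  event.  This gives
  \[
    \int_0^t\eta_nP_sf\,ds+\bar\mu_nP_tf
    =\bar\mu_nf+\int_0^t\zeta_nP_sf\,ds .
  \]
  All four terms are finite, so \eqref{eq:key} follows.

  By \eqref{eq:db}, the sum $\sum_{n\le M}\pi(n)(\zeta_n-\eta_n)$
  telescopes to $\pi(M)\alpha(M)(\hat\mu_{M+1}-\bar\mu_M)$.  Hence
  \[
    \Bigl|\sum_{n\le M}\pi(n)(\bar\mu_nP_tf-\bar\mu_nf)\Bigr|
    \le t\,\pi(M)\alpha(M),
  \]
  and letting $M\to\infty$ gives $\bar\mu_\pi P_tf=\bar\mu_\pi f$.
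\end{proof}

\begin{rem}
  Since the speeds of the clocks may differ, the proof also covers the
  symmetric disciplines of Kelly (1979), such as last-in-first-out
  preemptive resume.  Here individuals are ordered, position~$l$ of
  $n$ receives a fraction $\gamma(l,n)$ of the service, and an arrival
  which raises the occupancy to $n$ takes position~$l$ with
  probability $\gamma(l,n)$.  In $\hat\mu_n$ we place the fresh
  workload at position~$l$ with this same probability.  Individuals
  receiving no service take no part in the race, and keep their
  independent workloads with distribution $\bar\mu$.
\end{rem}

\section{Multi-class networks}
\label{sec:multi}

Now let there be classes $\II=\{1,\dots,N\}$, and put
$\II'=\II\cup\{0\}$, where $0$ stands for the outside.  The occupancy
is a vector $\vn\in\Zp^N$, whose \emph{level} is $|\vn|=\sum_in_i$.
Let $\ve_i$, $i\in\II$, be the unit vectors, and let $\ve_0=0$.  We
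are given rates $\phi_{ij}(\vn)\ge0$, $i,j\in\II'$, with
$\phi_{00}=0$, and we put $\phi_i(\vn)=\sum_{j\in\II'}\phi_{ij}(\vn)$.
For $i\in\II$ we assume that $\phi_i(\vn)>0$ exactly when $n_i>0$.

External arrivals to class~$j$ occur at rate $\phi_{0j}(\vn)$.  The
individuals in class~$i$ share equally a total service rate
$\phi_i(\vn)$, and one which completes its workload moves to
$j\in\II'$ with probability $\phi_{ij}(\vn)/\phi_i(\vn)$.  At each
entry to a class $j\in\II$, including a re-entry from $j$ itself, an
individual draws an independent workload with distribution $\mu^j$.
We again normalise each $\mu^j$ to have mean~$1$.

The state $X(t)$ records the occupancy and the residual workloads in
each class, with the conventions of Section~\ref{sec:single}.  Under
$\bar\mu_{\vn}$ the occupancy is $\vn$ and the residual workloads are
independent, those in class~$i$ having distribution $\bar\mu^i$.  Let
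$\hat\mu^i_{\vn}$ be the same, except that one workload in class~$i$
is fresh, and let $\hat\mu^0_{\vn}=\bar\mu_{\vn}$.  Put
$\bar\mu_\pi=\sum_{\vn}\pi(\vn)\bar\mu_{\vn}$.  We call $\pi$
\emph{stationary for the occupancy} if it is the distribution of $\vn$
under some stationary distribution of the process.

\begin{theorem}\label{thm:multi}
  Let $\pi$ be a distribution on $\Zp^N$.

  \textup{(a)} Suppose that, for all $\vm\in\Zp^N$ and $i\in\II'$, we
  have the partial balance equation
  \begin{equation}\label{eq:pb}
    \pi(\vm+\ve_i)\phi_i(\vm+\ve_i)
    =\sum_{j\in\II'}\pi(\vm+\ve_j)\phi_{ji}(\vm+\ve_j),
  \end{equation}
  and that
  \begin{equation}\label{eq:finite}
    \sum_{\vn}\pi(\vn)\phi_0(\vn)<\infty .
  \end{equation}
  Then, for all workload distributions of mean~$1$, $\bar\mu_\pi$ is
  stationary, and so $\pi$ is stationary for the occupancy.

  \textup{(b)} Conversely, suppose that $\pi$ is stationary for the
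  occupancy for all workload distributions of mean~$1$.  Suppose also
  either that \eqref{eq:finite} holds, or that
  $\phi_{ii}(\vn)<\phi_i(\vn)$ whenever $i\in\II$ and $n_i>0$.  Then
  $\pi$ satisfies \eqref{eq:pb}.
\end{theorem}

\begin{rem}
  With $\vn=\vm+\ve_i$, conditions \eqref{eq:pb} and \eqref{eq:finite}
  are (11) and (12) of Zachary (2007), and (a) is the direct assertion
  of his Theorem~2.  The mean rate of internal transitions may be
  infinite.  We use \eqref{eq:finite} only through its consequence
  that
  \[
    \varepsilon_M=\sum_{|\vn|=M}\pi(\vn)\phi_0(\vn)\to0
    \qquad\text{as }M\to\infty .
  \]
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(a)]
  Fix $\vn$.  Give each individual in class~$i$ a clock with
  distribution $\mu^i$ and speed $\phi_i(\vn)/n_i$, and add an arrival
  clock with speed $\phi_0(\vn)$ if this is positive.  Starting the
  clocks from $Q$ now starts the process from $\eta_{\vn}$, and by
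  Lemma~\ref{lem:race} the first event produces a state with law
  $\zeta_{\vn}$, where
  \[
    \eta_{\vn}=\sum_{i\in\II'}\phi_i(\vn)\hat\mu^i_{\vn},\qquad
    \zeta_{\vn}=\sum_{i,j\in\II'}\phi_{ij}(\vn)
    \hat\mu^j_{\vn-\ve_i+\ve_j}.
  \]
  The occupation measure before this event is $\bar\mu_{\vn}$.  The
  same splitting of $[0,\tau+t]$ thus gives \eqref{eq:key} with $\vn$
  in place of $n$.  Writing $\vn=\vm+\ve_i$, we have
  \begin{multline*}
    \sum_{|\vn|\le M}\pi(\vn)(\zeta_{\vn}-\eta_{\vn})\\
    =\sum_{\vm,i:\,|\vm+\ve_i|\le M}\ \sum_{j\in\II'}
    \pi(\vm+\ve_i)\phi_{ij}(\vm+\ve_i)
    \bigl(\hat\mu^j_{\vm+\ve_j}-\hat\mu^i_{\vm+\ve_i}\bigr).
  \end{multline*}
  For each $\vm$ with $|\vm|<M$, every $i\in\II'$ occurs, and the
  terms cancel by \eqref{eq:pb}.  For $|\vm|=M$ only $i=0$ occurs.
  The sum is therefore the difference of two measures of mass
  $\varepsilon_M$, and so, for measurable $f\colon S\to[0,1]$,
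  \[
    \Bigl|\sum_{|\vn|\le M}\pi(\vn)
    (\bar\mu_{\vn}P_tf-\bar\mu_{\vn}f)\Bigr|\le t\,\varepsilon_M .
  \]
  Letting $M\to\infty$ completes the proof.
\end{proof}

For the converse we follow Bonald and Prouti\`ere (2002) in using
workloads which are either zero or exponential.  We let individuals
pass instantly through all but one or two classes, which reduces the
balance equations to those of birth and death processes.

\begin{proof}[Proof of Theorem~\ref{thm:multi}(b)]
  For $\vm\in\Zp^N$ and $i,j\in\II'$ put
  \[
    b_{\vm}(i)=\pi(\vm+\ve_i)\phi_i(\vm+\ve_i),\qquad
    p_{\vm}(i,j)=\frac{\phi_{ij}(\vm+\ve_i)}{\phi_i(\vm+\ve_i)},
  \]
  except that we make $0$ absorbing for $p_{\vm}$ when $b_{\vm}(0)=0$.
  Thus $p_{\vm}$ defines the \emph{routing chain} of one individual
  when the others have occupancy $\vm$.  We must show that $b_{\vm}$
  is invariant for $p_{\vm}$.

  For $i\in\II$ take $\lambda_i\in(0,1]$, and let a class~$i$ workload
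  be exponential with mean $1/\lambda_i$ with probability $\lambda_i$,
  and zero otherwise.  Put $\lambda_0=1$.  Consider a stationary
  process with occupancy distribution~$\pi$.  By the ergodic theorem
  it almost surely spends an infinite time at its initial occupancy,
  so all the initial workloads are eventually completed.  After that,
  by lack of memory, the residual workloads are independent
  exponentials given the occupancy.  Letting time tend to infinity
  shows that the stationary distribution has this form too.  The
  occupancy is therefore a Markov jump process with stationary
  distribution~$\pi$.

  An individual leaving $i\in\II'$ follows the routing chain,
  stopping at each subsequent visit to any $k$ with probability
  $\lambda_k$.  If $q_{\vm}(i,j)$ is the probability that it stops at
  $j$, then the probability flow from $\vm+\ve_i$ to $\vm+\ve_j$ is
  \begin{equation}\label{eq:flow}
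    \lambda_i\,b_{\vm}(i)\,q_{\vm}(i,j).
  \end{equation}
  This flow is \emph{balanced}: inflow equals outflow at each
  occupancy, and hence for each finite set of occupancies.  Limits of
  such flows are also balanced, since each equation has finitely many
  terms.  Balance with all $\lambda_i=1$ shows that
  \begin{equation}\label{eq:positive}
    b_{\vm}(i)p_{\vm}(i,j)>0,\ j\in\II
    \quad\Longrightarrow\quad b_{\vm}(j)>0 .
  \end{equation}

  Call $C\subseteq\II$ a \emph{trap} for $\vm$ if it is closed and
  irreducible for $p_{\vm}$ and its inflow
  $\sum_{i\notin C,\,j\in C}b_{\vm}(i)p_{\vm}(i,j)$ is positive.  We
  first show that there are no traps.  Otherwise choose a trap $C$ of
  least size over all $\vm$.  Let $w(\vm)$ be its inflow when it is a
  trap for $\vm$, and let $w$ vanish at all other integer vectors.
  Fix $k\in C$, take $\lambda_k=\delta$, $\lambda_i=\delta^2$ on
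  $C\setminus\{k\}$ and $\lambda_i=1$ off $C$, and let $\delta\to0$.
  In the limit only individuals leaving some $i\notin C$ with
  $b_{\vm}(i)>0$ contribute to \eqref{eq:flow}.  Such an individual
  stops at its next visit to the complement of $C$, if there is one.
  If not, it enters a closed irreducible subset of $C$.  This is a
  trap by \eqref{eq:positive}, and so is $C$ itself, and the
  individual then stops at $k$ with probability tending to~$1$.  Thus
  the limit flow depends on $k$ only in that, for each $\vm$, the
  amount $w(\vm)$ is delivered to $\vm+\ve_k$.

  If $C$ has distinct elements $k,l$, balance now gives
  $w(\vn-\ve_k)=w(\vn-\ve_l)$ for all $\vn$.  This fails at
  $\vn=\vm+\ve_k$ when $m_l$ is least subject to $w(\vm)>0$.  If
  instead $C=\{k\}$, take $\vm$ with $w(\vm)>0$.  Then
  $p_{\vm}(k,k)=1$, so \eqref{eq:finite} holds by hypothesis.  For
  $M>|\vm|$ the amount $w(\vm)$ leaves the set
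  $\{\vn:n_k\le m_k,\ |\vn|\le M\}$.  The limit flow never decreases
  $n_k$, so it enters this set only from level $M+1$.  By balance, the
  total flow from level $M+1$ to level $M$ equals that in the opposite
  direction, which is at most $\varepsilon_M$.  Hence
  $w(\vm)\le\varepsilon_M\to0$, again a contradiction.

  Now let $0\in J\subseteq\II'$.  By \eqref{eq:positive} and the
  absence of traps, the routing chain started at any $i\in J$ with
  $b_{\vm}(i)>0$ returns to $J$ almost surely.  In particular $0$ is
  recurrent, and so is any $i$ with $b_{\vm}(i)>0$ which does not lead
  to~$0$.  Taking $\lambda_i=1$ on $J$ and $\lambda_i\to0$ off $J$, we
  find that the flow $b_{\vm}(i)p^J_{\vm}(i,j)$, $i,j\in J$, is
  balanced, where $p^J_{\vm}$ describes the routing chain watched only
  on~$J$.

  For $J=\{0,i\}$ this flow runs along disjoint half-lines parallel to
  $\ve_i$, so it is balanced across each edge.  That is, with $j=0$,
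  \begin{equation}\label{eq:edge}
    b_{\vm}(i)u_{\vm}(i,j)=b_{\vm}(j)u_{\vm}(j,i),
  \end{equation}
  where $u_{\vm}(i,j)$ is the probability that the routing chain
  started at $i$ reaches $j$ before returning to~$i$.  When $j$ is
  recurrent and $i\ne j$ leads to $j$, the ratio
  $u_{\vm}(j,i)/u_{\vm}(i,j)$ is the mean number of visits to $i$
  between successive visits to~$j$.  These means, with the value $1$
  at $j$, form an invariant vector.  So the restriction of $b_{\vm}$
  to the states leading to $0$ is invariant.

  The rest of $b_{\vm}$ is carried by closed irreducible subsets of
  $\II$.  Take $J=\{0,i,j\}$ with $i,j\in\II$ distinct.  The part of
  $b_{\vm}$ already shown to be invariant remains so for the chain
  watched on $J$.  Its flow is therefore balanced by itself and may be
  subtracted.  What remains runs along disjoint line segments parallel
  to $\ve_i-\ve_j$, and so is balanced across each edge.  This gives
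  \eqref{eq:edge} whenever $i$ and $j$ lie in the same closed
  irreducible subset of $\II$.  Hence $b_{\vm}$ is invariant on each
  such subset as well.
\end{proof}

\begin{example}\label{ex:ladder}
  \emph{The case excluded from the converse.}  Take $N=2$, and let
  $\pi$ be any distribution whose support consists of the points
  $(k,0)$, $k\ge1$, and $(k,1)$, $k\ge0$.  Choose the rates so that
  the products $\pi(\vn)\phi_{ij}(\vn)$ are as follows:
  \begin{center}
    \begin{tabular}{lccl}
      transition & forward & backward & \\ \hline
      $(k,0)\to(k+1,0)$ & $1$ & $2$ & $k\ge1$\\
      $(k,1)\to(k+1,1)$ & $2$ & $1$ & $k\ge0$\\
      $(k,0)\to(k,1)$   & $1$ & $1$ & $k\ge1$\\
      $(1,0)\to(0,1)$   & $1$ & $0$ &
    \end{tabular}
  \end{center}
  The only other positive rate on the support of $\pi$ is $\phi_{22}$
  at $(0,1)$, where an individual completing its workload thus always
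  rejoins class~$2$.

  With the workloads of the preceding proof, the flows in the third
  row are multiplied by $\lambda_2$ and the others by $\lambda_1$.
  They are balanced for all $\lambda_1,\lambda_2$.  The function
  $n_1+(\lambda_1/\lambda_2)n_2$ tends to infinity and is harmonic for
  the jump chain outside a finite set, so the process is recurrent and
  does not explode.  Hence $\pi$ is stationary for the occupancy for
  all these workload distributions.  Yet \eqref{eq:pb} fails at
  $\vm=0$, $i=2$.

  Mixtures of zero and exponential workloads, which are the only ones
  used in Zachary's outline, therefore cannot yield the converse
  without some proviso such as that in Theorem~\ref{thm:multi}(b).  We
  do not know whether other workload distributions allow it to be
  removed.
\end{example}

\end{document}
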